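# Randomized Stochastic Optimization under an $\ell_\rho$ Lyapunov Condition: The Sharp Exponent of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth, possibly nonconvex function of $q$ variables is minimized from noisy values. Its antigradient is assumed to decrease the $\ell_\rho$ distance to the minimizer at a linear rate, $1<\rho\le2$. For almost arbitrary noise with bounded second moment, an algorithm is constructed whose number of measurements grows with the condition number $\kappa$ at most as $\kappa^{4/\rho-2}$, up to an arbitrarily small power of $\kappa$ and a factor polynomial in $q$. For $\rho<2$, every smaller exponent is shown to be unattainable in a sufficiently large fixed dimension, even under Gaussian noise.

## 1. INTRODUCTION

In many optimization problems the loss function can only be measured, at one point at a time and with an error. The cost of a method is then the number of measurements needed for a given accuracy. The Kiefer–Wolfowitz procedure [1] estimates the gradient by finite differences. Randomized algorithms [2–4] need only one or two measurements per step and tolerate noise that is neither centered nor independent.

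Vakhitov, Granichin, and Sysoev [5] studied the one-measurement algorithm without convexity. They required only that $\|x-\theta_*\|_\rho^\rho$, $1<\rho\le2$, be a Lyapunov function for the gradient flow, where $\theta_*$ is the minimizer. Their bounds concern one algorithm and leave open what accuracy this condition permits. The answer must involve the ratio $\kappa=M/\mu$ of the smoothness constant to the Lyapunov decay rate.

Known results suggest two different answers. For smooth strongly convex functions, reaching distance $\varepsilon$ under noise of level $\sigma$ takes on the order of $\sigma^2/(\mu^2\varepsilon^4)$ measurements, for fixed dimension and $\kappa$ [3, 6, 7]. At that distance the gradient may be as small as $\mu\varepsilon$, while values with error $\eta$ determine it only to within $\sqrt{M\eta}$. Resolving the gradient therefore costs a further factor $\kappa^2$.

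On the other hand, convexity allows one to dispense with smoothness altogether [8]. With high-precision data, polylogarithmic dependence on the conditioning is known for star-convex functions [9] and for vector fields satisfying the Euclidean Minty condition [10]. It is also known for $\ell_p$ contractions, first in queries [11], then in time for even $p$ [12], and recently in time for every fixed finite $p$ [13]. This suggests that no power of $\kappa$ should be needed.

We show that for $1<\rho<2$ both answers are wrong. In sufficiently large fixed dimension and at high accuracy, the number of measurements is
$$
\kappa^{4/\rho-2}\,\frac{\sigma^2}{\mu^2\varepsilon^4},
$$
up to an arbitrarily small power of $\kappa$. The exponent vanishes at $\rho=2$ and tends to $2$ as $\rho\to1$. The upper bound holds in every dimension $q$ and is polynomial in $q$. The polynomial price of ill-conditioning is due to noise and disappears when $\sigma=0$.

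Several ingredients of the algorithm are borrowed. Cuts computed from averaged function values appear in [9], and cuts in a space of polynomial coefficients appear in [12]. Extracting a certificate from an infeasible cutting-plane run follows [14]. We also use the lifting of vector fields to a nilpotent group [15], outlier removal [16], and multiplicative weights [17]. In view of [11–13], no novelty is claimed for localization from exact gradients. The new result is the exponent under noise, with both bounds.

## 2. FORMULATION OF THE PROBLEM AND MAIN ASSUMPTIONS

At step $n$ we choose $x_n\in\mathbb R^q$ and observe
$$
y_n=F(x_n,w_n)+v_n,
$$
where the $w_n$ are identically distributed uncontrollable variables and $v_n$ is additive noise. The function to be minimized is $f(x)=\mathrm E\,F(x,w)$.

Fix $\rho\in(1,2]$ and put $\varphi(t)=|t|^{\rho-1}\operatorname{sgn}t$. On vectors, $\varphi$ acts coordinatewise.

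**(A.1)** There is a point $\theta_*$ with $\|\theta_*\|_\infty\le R$ such that
$$
\langle\nabla f(x),\varphi(x-\theta_*)\rangle\ge\mu\|x-\theta_*\|_\rho^\rho\qquad\forall x\in\mathbb R^q .
$$

**(A.2)** $\|\nabla f(x)-\nabla f(x')\|_2\le M\|x-x'\|_2$ for all $x,x'$.

**(A.3)** $\mathrm E(F(x,w)-f(x))^2\le\sigma^2$ for all $x$, and $\mathrm E\,v_n^2\le\sigma^2$ for all $n$. The variable $w_n$ and the test perturbation $\Delta_n$ of Section 3 are independent of each other and of the $\sigma$-algebra generated by $v_n$ and all earlier data.

Condition (A.1) is that of [5], with $\mu$ rescaled by $\rho$. It implies that $\theta_*$ is the unique minimizer and that $\kappa=M/\mu\ge1$. Condition (A.2) follows from the smoothness condition of [5], because the spectral norm of a symmetric matrix does not exceed any induced norm. Under (A.3) the noise may be deterministic, biased, or dependent on the past.

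**Formulation of the problem.** Given $\rho,\mu,M,\sigma,R$, and $\varepsilon$, find with prescribed probability an estimate satisfying $\|\widehat\theta-\theta_*\|_\infty\le\varepsilon$, using as few measurements as possible. Arithmetic operations are not counted.

## 3. TEST PERTURBATION AND THE MAIN ALGORITHM

Measurements are used only to compare two points $x^+$ and $x^-$. We measure once at each of them, obtaining $b^+$ and $b^-$. We then make $m$ measurements at
$$
x_n=\tfrac12(x^++x^-)+\tfrac12\Delta_n(x^+-x^-),
$$
where the *test perturbation* $\Delta_n$ is a fair random sign. The difference $f(x^+)-f(x^-)$ is estimated by
$$
\widehat d=b^+-b^-+\frac2m\sum_n\Delta_n\bigl(y_n-b^{\Delta_n}\bigr). \tag{1}
$$
With $x^-$ fixed, this supplies approximate values of $f$ up to a common additive constant.

The algorithm runs in *stages*, each of which halves the side of a cube containing $\theta_*$. Rescale so that this cube is $[0,1]^q$, $\mu=1$, and $M=\kappa$. During a stage we keep intervals $I_i\ni\theta_{*i}$ of lengths $r_i$. While some $r_i>1/2$, one interval is shortened by a quarter, using four operations.

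1. **Removal of short coordinates.** Coordinates with $r_i<r_*$, where $r_*$ is of order $\kappa^{-1/\rho}$, are removed by minimizing $f$ over them with a quadratic penalty.
2. **Polynomial model.** In a small box, the unknown descent field $-\varphi(x-\theta_*)$ is approximated by a polynomial field. We keep a convex set of possible coefficients.
3. **Cuts from values.** Some candidate fields admit a closed trajectory, and $f$ cannot decrease all the way around it. Refining this observation gives a linear inequality for the coefficients. Repeated cuts give an inequality for $\theta_*$.
4. **Combination of boxes.** That inequality may fail if the box is near a hyperplane $x_i=\theta_{*i}$. We combine a row of boxes into an inequality that holds in any case, and use it to reweight hypotheses about $\theta_*$.

The exact rules are given in the Appendix. The exponent arises in the first operation. The flow $\dot x=-\varphi(x-\theta_*)$ crosses an interval of length $r_*$ in time of order $r_*^{2-\rho}\asymp\kappa^{1-2/\rho}$, and the decrease of $f$ over this time must be measurable.

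## 4. ESTIMATION ACCURACY

**Theorem 1.** *Let $\rho\in(1,2]$ and $\lambda\in(0,1)$, and let (A.1) and (A.2) hold. There is $C=C(\rho,\lambda)$ such that the following holds for every $\beta\in(0,1/2]$, with $H=(2q/\beta)^C\kappa^\lambda$.*

(1) *Suppose that a cube of side $\ell$ containing $\theta_*$ is known, and that values of $f$, up to a common constant, are available with arbitrary errors not exceeding $\mu\ell^2\kappa^{1-2/\rho}/H$. Then one stage uses at most $H$ values and, with probability at least $1-\beta$, returns a cube of side $\ell/2$ containing $\theta_*$.*

(2) *If (A.3) also holds and $0<\varepsilon<R$, then the algorithm attains $\|\widehat\theta-\theta_*\|_\infty\le\varepsilon$ with probability at least $1-\beta$ after at most*
$$
H\left(\ln^C\frac{3R}{\varepsilon}+\kappa^{4/\rho-2}\,\frac{\sigma^2}{\mu^2\varepsilon^4}\right)
$$
*measurements.*

**Theorem 2.** *Let $\rho\in(1,2)$, $\lambda\in(0,1)$, and $p\ge1$. There are $q_0,\kappa_0,c>0$, depending only on $\rho,\lambda,p$, with the following property. Let $q\ge q_0$, $\kappa\ge\kappa_0$, and $\varepsilon\le R/10$. Suppose that an algorithm, possibly adaptive and randomized, makes $N$ measurements and attains accuracy $\varepsilon$ with probability at least $2/3$ for every $f$ satisfying (A.1) and (A.2).*

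(1) *If $y_n=f(x_n)+v_n$ with independent $v_n\sim\mathcal N(0,\sigma^2)$, then*
$$
N\ge c\,\kappa^{4/\rho-2-\lambda}\,\frac{\sigma^2}{\mu^2\varepsilon^4}.
$$

(2) *If the algorithm succeeds for all point-dependent errors bounded by $\mu\varepsilon^2\kappa^{1-2/\rho+\lambda}$, then $N\ge\kappa^p$.*

Both theorems are proved in the Appendix.

**Remarks.** (1) For $\rho<2$, large fixed $q$, and large $n$, the best squared error after $n$ measurements is thus $\kappa^{2/\rho-1}\sigma/(\mu\sqrt n)$, up to an arbitrarily small power of $\kappa$. For $\rho=1.2$, the value used in the example of [5], the number of measurements grows as $\kappa^{4/3}$.

(2) Theorems 1(1) and 2(2) locate a threshold for systematic errors at $\mu\varepsilon^2\kappa^{1-2/\rho}$. Slightly below it, an arbitrarily small power of $\kappa$ values suffices. Slightly above it, no fixed power suffices in all dimensions.

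(3) The functions used for Theorem 2 differ from a separable quadratic in only $q_0$ coordinates. The theorem therefore remains true if smoothness is measured in the $\ell_{\rho/(\rho-1)}$ norm, as in [5].

## 5. AN EXAMPLE

We now describe the functions that are hardest to minimize. Let $\rho<2$ and $b=2-\rho$. The cusp $|t|^b$ satisfies $\varphi(t)\frac{d}{dt}|t|^b=b$ for every $t\ne0$. A cusp in one group of variables can therefore compensate, in (A.1), for a wrong slope in another group. The correct slope has to appear only in a narrow trench at the bottom of the cusp. The position of this trench can be concealed by a second cusp, and so on.

Fix $\delta\in(0,1/2)$, positive integers $m$ and $J$, and $K\ge1$. Write $x=(x^0,\dots,x^J)$ with $x^j\in\mathbb R^m$. Define
$$
a_0=h_0=1,\qquad h_{j+1}=(a_j^b/K)^{1/2},\qquad a_{j+1}=K^\delta h_{j+1}. \tag{2}
$$
The $j$th trench has width $h_j$. Its center $\theta^j$ is uniform on $[-a_j,a_j]^m$, independently for different $j$. Put
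$$
\psi_a(y)=\sum_{i=1}^m(y_i^2+a^2)^{b/2},\qquad D_j(y)=\psi_{a_j}(y)+2ma_j^b-\psi_{h_j}(y-\theta^j).
$$
Let $\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set $\chi_j(x)=\prod_i\chi\bigl((x^j_i-\theta^j_i)/h_j\bigr)$ for $1\le j\le J$, and $\chi_{J+1}=1$. With $A=1+4m/b$, define
$$
f_0(x)=\sum_{j=0}^JA^j\psi_{a_j}(x^j)+\sum_{j,i}(|x^j_i|-1)_+^2,\qquad
f_\theta(x)=f_0(x)-\sum_{j=0}^JA^j\chi_{j+1}(x)D_j(x^j). \tag{3}
$$

The function $f_\theta$ satisfies (A.1) with minimizer $\theta$ and has condition number $O(K)$. A point chosen without knowledge of $\theta$ almost always misses all the trenches, and then $|f_\theta-f_0|=O(a_J^b)$. For small $\delta$, recursion (2) approaches the solution of $a^2=a^b/K$, namely $a=K^{-1/\rho}$. This is the scale $r_*$ of the algorithm.

## 6. CONCLUSIONS

An $\ell_\rho$ Lyapunov condition gives the same order of accuracy in the number of measurements as strong convexity, at a cost polynomial in the dimension. For $\rho<2$ it also imposes a polynomial dependence on the condition number, whose exponent in large dimension is $4/\rho-2$.

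The power of $q$ in Theorem 1 is large and has not been optimized. It remains to find that power, to decide whether $\kappa^\lambda$ can be replaced by a power of $\ln\kappa$, and to determine the exponent in small dimensions.

## APPENDIX

We use three known facts.

* **Grünbaum's theorem** [18]. A half-space whose boundary passes through the centroid of a convex body contains at least $1/e$ of its volume.
* **Krener's theorem** [19]. If $X_1,\dots,X_n$ generate the Lie algebra of an $N$-dimensional Lie group, then the set of products $\exp(t_1X_{l_1})\cdots\exp(t_NX_{l_N})$ with $t_i>0$ has an interior point.
* **Haar measure** [20]. On a simply connected nilpotent Lie group, $\exp$ carries Lebesgue measure to a bi-invariant measure.

A subroutine that exceeds its budget or meets an undefined step stops with an arbitrary output. Auxiliary symbols are local to each proof.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be vector fields on $[-2,2]^d$ whose forward flows preserve $[-1,1]^d$. Let the $i$th component of each field be a polynomial in $\xi_i$ alone, with $j$th coefficient at most $2\cdot4^{-j}$ in absolute value. Let $G\in C^1([-2,2]^d)$, $\|\nabla G\|_1\le L$, $0<\gamma\le1\le L$, and $B\ge1$. Call $c\in\mathbb R^n$ admissible if*
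$$
\sum_lc_l=1,\qquad\|c\|_1\le B,\qquad\sum_lc_lY_lG\le-\gamma\ \text{ on }[-2,2]^d .
$$
*For $\lambda,\beta\in(0,1)$ put $H_1=(2nB/\beta)^{C(\lambda)}(L/\gamma)^\lambda$, with a suitable $C(\lambda)$. From at most $H_1$ values of $G$ with errors at most $\gamma/H_1$, one can find $b\in\mathbb R^n$ and an index $l$ such that, with probability at least $1-\beta$, $\langle b,c\rangle<b_l$ for all admissible $c$.*

**Proof.** Let $k=\lceil2/\lambda\rceil$. The letter $P$ denotes bounds of the form $(2n)^{C(k)}$, which may change from line to line.

Consider polynomials in noncommuting letters $e_1,\dots,e_n$, with words longer than $k$ set to zero. The sum $\|\cdot\|$ of the absolute values of the coefficients is a submultiplicative norm. Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $\mathbb G=\exp\mathfrak g$. The automorphism $\delta_t$ multiplies words of length $j$ by $t^j$. A *positive product* is a product of factors $\exp(t_ie_{l_i})$ with $t_i>0$. Its *duration* $\sum t_i$ equals the sum of its first-degree coefficients.

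*Step 1: an interior point.* We claim that there are $g_0\in\mathbb G$ and $r_0\ge1/P$ such that $g_0$ has duration at least $1$, and every $g\in\mathbb G$ with $\|g-g_0\|\le2r_0$ is a positive product whose duration and number of factors are at most $P$.

For each set $I$ of $\min(k,n)$ letters, apply Krener's theorem to the subalgebra $\mathfrak g_I$ they generate, and dilate. This gives $g_I$ of duration $1$ such that $g_I\exp\zeta_I$ is a positive product of at most $C(k)$ factors whenever $\zeta_I\in\mathfrak g_I$ and $\|\zeta_I\|\le c(k)$. Order the sets $I$, and put $g_0=\prod_Ig_I$ and $h_I=\prod_{I'>I}g_{I'}$. These elements and their inverses have norms at most $P$, and
$$
\prod_Ig_I\exp\zeta_I=g_0\prod_I\exp(h_I^{-1}\zeta_Ih_I).
$$
The degree-$j$ part of the logarithm of the last product is $\sum_I\zeta_I^{(j)}$ plus a term depending only on parts of lower degree. That term has norm at most $P\sum_I\|\zeta_I^{(<j)}\|$ when this sum is at most $1/P$.

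A homogeneous element of $\mathfrak g$ splits, according to the letters it uses, into elements of the $\mathfrak g_I$ with the same total norm. Solving degree by degree, we can therefore make the logarithm equal to any $\zeta\in\mathfrak g$ with $\|\zeta\|\le1/P$, keeping $\sum_I\|\zeta_I\|\le P\|\zeta\|$. This proves the claim. Put $\mathcal U=\{g\in\mathbb G:\|g-g_0\|\le r_0\}$.

*Step 2: lifting.* For a polynomial $g$, let $Y_g$ be the differential operator obtained by substituting $Y_l$ for $e_l$. Take $\tau=(\gamma/(BL))^{1/k}/P$ with a sufficiently large $P$. The composition of flows corresponding to the positive product $\delta_\tau g_0$ maps $[-1,1]^d$ into itself, so it has a fixed point $x$. Define the linear map $\Pi(g)=(Y_{\delta_\tau g}\,\mathrm{id})(x)$.

Let $g=\exp\zeta\in\mathbb G$ have norm at most $P$. Then $X=Y_{\delta_\tau\zeta}$ is a combination of commutators, hence a vector field. It and its derivatives of order at most $C(k)$ are $O(P\tau)$. Let $x'$ be the image of $x$ under its time-one flow. For $\phi=\mathrm{id}$ and for $\phi=Y_l\,\mathrm{id}$, Taylor's formula gives
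$$
\phi(x')=\sum_{j\le k}\frac{X^j\phi(x)}{j!}+O(P\tau^{k+1})=(Y_{\delta_\tau g}\phi)(x)+O(P\tau^{k+1}).
$$
These bounds hold coordinatewise and do not depend on $d$. The same expansion applies to a composition of flows. Consequently $\Pi(g)\in[-2,2]^d$, and in the maximum norm
$$
\Pi(ge_l)=\tau Y_l(\Pi(g))+O(P\tau^{k+1}),\qquad\Pi(g_0)=\Pi(1)+O(P\tau^{k+1}).
$$

Let $D_l$ denote differentiation along $t\mapsto g\exp(te_l)$, and let $D_c=\sum c_lD_l$. With $g^{(l)}$ the coefficient of $e_l$ in $g$, define
$$
U(g)=\frac{G(\Pi(g))}{\gamma\tau}+\frac12\sum_lg^{(l)} .
$$
By the choice of $\tau$, on elements of norm at most $P$ and for every admissible $c$,
$$
D_cU\le0,\qquad U(g_0)-U(1)\ge\tfrac14,\qquad|U(g)-U(g')|\le P\frac L\gamma\|g-g'\|. \tag{4}
$$

*Step 3: choice of a scale.* Let $K=\lceil(2nB/\beta)^{C'}(L/\gamma)^{\lambda'}\rceil$, with $\lambda'\le1$ and a large $C'$ chosen at the end. At level $j$ we keep $g\in\mathbb G$ and $a\in\mathcal U$ such that the function
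$$
U_j(u)=4\cdot8^j\bigl[U(g\,\delta_{K^{-j}}u)-U(g)\bigr]
$$
satisfies $U_j(a)\ge1$. We start with $j=0$, $g=1$, $a=g_0$.

Put $u_0=\delta_{1/K}g_0$ and $p=u_0^{-1}au_0^{-1}$. Since $\|u_0^{-1}-1\|\le P/K$, Step 1 represents $p$ as a positive product. Let $u=u_0\exp\zeta$, where $\zeta\in\mathfrak g$ has a smooth density $\psi$ supported in $\|\zeta\|\le K^{-k-1}$. We take for $\psi$ a product of one-dimensional bumps in orthonormal coordinates. Its first and second derivatives then have $L^1$ norms at most $PK^{2k+2}$.

We have $(up)^{-1}a=p^{-1}e^{-\zeta}p\,u_0$, and $\delta_K$ increases norms by a factor of at most $K^k$. Hence $\delta_Ku$ and $\delta_K((up)^{-1}a)$ are within $P/K$ of $g_0$ and belong to $\mathcal U$.

Draw $K$ independent copies of $u$, and measure $U_j(u)$ and $U_j(up)$ to within $1/20$.

* If a measured $U_j(u)$ is at least $1/5$, pass to level $j+1$ with the pair $(g,\delta_Ku)$.
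* Otherwise, if a measured $U_j(up)$ is at most $4/5$, pass to level $j+1$ with the pair $\bigl(g\,\delta_{K^{-j}}(up),\ \delta_K((up)^{-1}a)\bigr)$.
* Otherwise, stop.

In the first two cases $U_j$ increases by at least $1/8$ between the new endpoints, so the invariant is preserved. All points used have norm at most $P\prod_{i\ge1}(1+PK^{-i})$, which is at most $P$ independently of $\tau$. By (4), level $j$ can be reached only if $(K/8)^j\le PL/\gamma$. Thus we stop at some $j\le1/\lambda'$.

Except with probability $2(0.9)^K$ per level, the stopping level satisfies
$$
\mathrm P\{U_j(u)\ge\tfrac14\}\le0.1,\qquad\mathrm P\{U_j(up)\le\tfrac34\}\le0.1 .
$$

*Step 4: the cut.* Fix a smooth nondecreasing function $h$, equal to $0$ below $1/4$ and to $1$ above $3/4$. Put $m(v)=\mathrm E\,h(U_j(uv))$. Then $m(p)-m(1)\ge0.8$, and $D_cm\le0$ for admissible $c$. By invariance of the measure,
$$
m(v)=\int_{\mathbb G}h(U_j(u_0g'))\,\psi\bigl(\log(g'v^{-1})\bigr)\,dg' .
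$$
Differentiating $\psi$ gives $|D_l^2m(v)|\le K^{C(k)}$ for $\|v\|\le P$.

The positive product for $p$ defines a path from $1$ to $p$ of duration at most $P$. At some point of this path, $D_lm\ge1/P$ for the current letter $l$. The same holds, with a larger $P$, at a node of a grid of step $K^{-C(k)}$ on the segments of the path.

At every node, estimate all the $D_lm$ to within $K^{-2}$ by finite differences and sample means. For some $C_1=C_1(k)$, this takes $K^{C_1}$ values of $U_j$ with errors $K^{-C_1}$, and fails with probability at most $1/K$ by Chebyshev's inequality. Choose the node and index $l$ with the largest estimate, and let $b$ be the vector of estimates at that node. For admissible $c$,
$$
\langle b,c\rangle\le BK^{-2}\le K^{-1}<b_l .
$$
The precision required of $G$ is $\gamma\tau8^{-j-1}K^{-C_1}$. Taking $\lambda'=\lambda/(2C_1)$ and then $C'$ large proves the lemma. ∎

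**Removal of short coordinates.** Consider a stage in the normalization of Section 3, with $\max r_i>1/2$. Let $s=s(q,\rho)$ be the number given by Lemma 3 below, and put
$$
r_*=s(4q\kappa)^{-1/\rho}.
$$
Number the coordinates so that $r_i\ge r_*$ exactly for $i\le d$. For these coordinates write $x_i=\min I_i+r_iu_i$, and let $\vartheta\in[0,1]^d$ correspond to $\theta_*$. Denote the remaining coordinates by $y$ and the midpoints of their intervals by $y^0$. Define the partial Moreau envelope
$$
\Phi(u)=\min_y\bigl[f(x(u),y)+\kappa\|y-y^0\|_2^2\bigr].
$$
The bracket is $\kappa$-strongly convex in $y$, with a $3\kappa$-Lipschitz gradient. Hence $\Phi\in C^1$, and $\partial_i\Phi=r_i\partial_if$ at the minimizing $y$. For $u\in[-1,2]^d$ we have $\|\nabla f(x(u),y^0)\|_2\le2\kappa\sqrt q$. Therefore $\|y-y^0\|_2\le2\sqrt q$ and $\|\nabla\Phi\|_1\le4q\kappa$.

Suppose that $f$ is available with error $\eta\le1$. Differences with step $\sqrt{\eta/\kappa}$ give the gradient of the bracket to within $O(\sqrt{q\kappa\eta})$. An exact gradient step with step size $1/(2\kappa)$ at least halves the distance to its minimizer. Thus $O(q\ln(2q\kappa/\eta))$ values of $f$ give $\Phi(u)$ to within $O(q\eta)$.

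At the minimizer, $\nabla_yf=-2\kappa(y-y^0)$. The product $(y_i-y_i^0)\varphi(y_i-\theta_{*i})$ is negative only when $y_i$ lies between $y_i^0$ and $\theta_{*i}$, so it is at least $-r_*^\rho$. Put $\omega_i=(r_*/r_i)^{2-\rho}\le1$. If $|u_i-\vartheta_i|\ge2s$ for all $i$, then (A.1) and $\max r_i>1/2$ give
$$
\sum_{i\le d}\omega_i\,\partial_i\Phi(u)\,\varphi(u_i-\vartheta_i)\ \ge\ r_*^{2-\rho}\bigl(s^\rho-2q\kappa r_*^\rho\bigr)=\tfrac12s^2(4q\kappa)^{1-2/\rho}=:\gamma_0 . \tag{5}
$$

Call a center $c\in[-1/2,3/2]^d$ *regular* if $|c_i-\vartheta_i|\ge4s$ for all $i$. In Lemmas 2 and 3, constants depend only on $\rho$.

**Lemma 2.** *For every center $c$, one can compute numbers $a_i^\pm\ge0$ with $\sum_i(a_i^++a_i^-)=1$ using at most $T=(2q\ln3\kappa)^C$ applications of Lemma 1, with $n,B\le T$, $L=4q\kappa$, and $\gamma=s\gamma_0/2$. If $c$ is regular and these applications succeed, then*
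$$
\sum_i\bigl[a_i^-\varphi(c_i-s-\vartheta_i)-a_i^+\varphi(c_i+s-\vartheta_i)\bigr]\ge-2s^2 . \tag{6}
$$

**Proof.** By the stopping convention, it suffices to consider regular $c$. Put $G(\xi)=\Phi(c+s\xi)$. Choose $m=O(\ln2q\kappa)$ with $4\cdot2^{-m}\le\min\{s^2,\gamma_0/(8q\kappa)\}$, and let $D=d(m+1)$. A vector $z\in\mathbb R^D$ defines polynomials $z_i(t)=\sum_{j\le m}z_{ij}t^j$ and the field $Y_z=-\sum_i\omega_iz_i(\xi_i)\partial_i$.

By the binomial series, the Taylor coefficients $z^*_{ij}$ of $t\mapsto\varphi(c_i+st-\vartheta_i)$ satisfy $|z^*_{ij}|\le\frac32\,4^{-j}$. The initial set of candidates $Z=\{z:|z_{ij}|\le2\cdot4^{-j}\}$ therefore contains
$$
Z^*=\{z:|z_{ij}-z^*_{ij}|\le2^{-m}4^{-j}\}.
$$
For $z\in Z^*$ and $|t|\le2$ we have $|z_i(t)-\varphi(c_i+st-\vartheta_i)|\le4\cdot2^{-m}$. By (5), $Y_zG\le-\gamma$ on $[-2,2]^d$ for all such $z$.

Let $W_t=\{z:z_i(1)\ge t,\ z_i(-1)\le-t\ \forall i\}$. The flows of fields from $W_0$ preserve $[-1,1]^d$. We cut $Z$, preserving $Z\supset Z^*$, as long as there is a point $z'\in Z\cap W_{s^2}$. Since $|z_i(\pm1)|\le3$ on $Z$, the body $W=Z\cap W_0$ satisfies
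$$
(1-s^2/4)z'+(s^2/4)Z\subset W . \tag{7}
$$
Let $\bar z$ be the centroid of $W$, and let $p^0,\dots,p^D$ be the vertices of a simplex of largest volume in $W$. Put $z^l=(D\bar z+p^l)/(D+1)$.

By maximality, points of $W$ have barycentric coordinates in $[-1,1]$ with respect to the $p^l$. By (7), every $z\in Z$ is then an affine combination of the $z^l$ whose coefficients have $\ell_1$ norm at most $B=9(D+1)^2/s^2$. Lemma 1, applied to the fields $Y_{z^l}$, yields an affine function whose values on $Z^*$ are less than its value at some $z^l$. Delete the part of $Z$ where the function exceeds that value.

The point $z^l$ is the centroid of $(DW+p^l)/(D+1)\subset W$, which has at least $1/e$ of the volume of $W$. By Grünbaum's theorem, the cut removes at least $e^{-2}$ of the volume of $W$. By (7), however, $\operatorname{vol}W\ge(s^2/4)^D\operatorname{vol}Z^*$ as long as $z'$ exists. Hence $Z\cap W_{s^2}$ is empty after $O(D(m+\ln(1/s)))$ cuts.

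The minimax theorem now gives a probability vector $(a_i^\pm)$ with $\sum_i[a_i^+z_i(1)-a_i^-z_i(-1)]\le s^2$ for all $z\in Z$. Substituting $z^*$ proves (6). ∎

**Lemma 3.** *There is $s=s(q,\rho)\in[(2q)^{-C},1/4]$ with the following property. Let $d\le q$ and $\vartheta\in[0,1]^d$. Suppose that a procedure returns a probability vector $(a_i^\pm)$ for every center, and that (6) holds whenever the center is regular. Then $(2q)^C$ calls suffice to find an index $i$ and establish either $\vartheta_i>1/4$ or $\vartheta_i<3/4$.*

**Proof.** Let $\alpha=(\rho-1)/2$, and set
$$
\Lambda=C_2q^{1/\alpha},\qquad n=C_3q^4,\qquad J=\Bigl(\frac{c_3}{nq^4\Lambda^2}\Bigr)^{1/\alpha},\qquad s=\frac{c_2J}{nq^2\Lambda}.
$$
The constants are chosen in this order: $C_2$ large, $c_2$ small, $c_3$ small, and the integer $C_3$ large.

*Step 1: linearization.* For $|t|\le1$ define
$$
Q(t)=\varphi'(\max\{|t|,2J\}),\qquad\Omega(t)=(|t|+J)^{\alpha-1}+J^{1-\alpha}(|t|+J)^{\alpha-2}.
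$$
Then $\rho-1\le Q\le C\Omega$, $\ 1/2\le\Omega\le2J^{-1}$, and $\int_{-1}^1\Omega\le C$. For $|u|\le J$,
$$
|\varphi(t+u)-\varphi(t)-uQ(t)|\le CJ^{1+\alpha}\Omega(t). \tag{8}
$$
For $|t|\ge2J$ this is Taylor's formula. For $|t|<2J$, each term on the left is $O(J^\alpha)$.

Let $\Gamma\subset[0,1]$ be a uniform grid containing $0,\frac14,\frac34,1$, with mesh at most $J^{1/\alpha}$ and $|\Gamma|\le(2q)^C$. Let $\bar\vartheta\in\Gamma^d$ be a nearest point to $\vartheta$. Replacing $\vartheta$ by $\bar\vartheta$ changes each value of $\varphi$ by at most $2J^2$.

We keep $2d$ probability distributions on $\Gamma^d$. Initially $\nu^{i-}$ is uniform on $\{t:t_i\le1/4\}$ and $\nu^{i+}$ is uniform on $\{t:t_i\ge3/4\}$. Steps 2–4 use $n$ calls to construct a function $\Psi$ and select one of these distributions, $\nu$, so that
$$
|\Psi|\le Cq,\qquad\Psi(\bar\vartheta)\ge0,\qquad\int\Psi\,d\nu\le-\alpha s/2 . \tag{9}
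$$

*Step 2: a base point.* For $p\in[0,1]^d$ put
$$
\nu^p=\frac1d\sum_i\bigl(p_i\nu^{i-}+(1-p_i)\nu^{i+}\bigr),\qquad G_j(x,p)=\int\varphi(x-t_j)\,d\nu^p(t).
$$
Let $\bar\nu$ be the average of the $2d$ distributions, so that $\nu^p\le2\bar\nu$. For $x\in[0,1]$, the function $G_j$ is increasing in $x$ and affine in $p$, with $\partial G_j/\partial p_j\ge\alpha/d$ and $|\partial G_j/\partial p_i|\le2/d$. It has a unique zero $x_j(p)\in[0,1]$.

Take $p$ uniform on $[1/4,3/4]^d$ and condition on all its coordinates except $p_j$. The equation $G_j=0$ expresses $p_j$ as an absolutely continuous function of $x_j$, with
$$
|dp_j/dx_j|\le Cq\int\varphi'(x_j-t_j)\,d\bar\nu .
$$
Hence $\mathrm P\{x_j(p)\in E\}\le Cq|E|^{\rho-1}$ for measurable $E$. The set of $x\in[0,1]$ with $\int\Omega(x-t_j)\,d\bar\nu>\Lambda$ has measure at most $C/\Lambda$. By the union bound, we can fix $p$ such that $x=x(p)$ satisfies
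$$
\int\Omega(x_j-t_j)\,d\bar\nu\le\Lambda\qquad\text{for all }j. \tag{10}
$$
A second union bound, for $e$ uniform on $[-1,1]^d$, gives a vector $e$ such that $g_j=\langle\nabla_pG_j(x_j,p),e\rangle$ satisfies $\alpha/(2q^2)\le|g_j|\le2$ for all $j$.

*Step 3: a row of boxes.* Put
$$
\bar Q_j=\int Q(x_j-t_j)\,d\nu^p\in[2\alpha,C\Lambda],\qquad u_j=-g_j/\bar Q_j,\qquad h=\frac{\alpha J}{2n}.
$$
Call the procedure at the centers $x+rhu$, $r=1,\dots,n$. We have $nh|u_j|\le J/2$ and $h|u_j|\ge8s$. Each coordinate of $\vartheta$ therefore makes at most one center irregular, so at most $q$ centers are irregular.

From the output $(a_j^\pm)$ of the $r$th call, form the linearization of (6):
$$
L_r(t)=\sum_j\Bigl\{(a_j^--a_j^+)\bigl[\varphi(x_j-t_j)+rhu_jQ(x_j-t_j)\bigr]-s(a_j^-+a_j^+)Q(x_j-t_j)\Bigr\}.
$$
Let $\mathcal E(t)=C_4J^{1+\alpha}\sum_j\Omega(x_j-t_j)$, with a large $C_4(\rho)$. By (6) and (8), $L_r(\bar\vartheta)\ge-\mathcal E(\bar\vartheta)$ for regular centers.

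Under $\nu^{p+rhe}$, the mean of $\varphi(x_j-t_j)$ is $rhg_j$. By (10), the mean of $Q(x_j-t_j)$ is $\bar Q_j+O(J\Lambda)$, and it is at least $2\alpha$. Since $g_j+u_j\bar Q_j=0$,
$$
\int L_r\,d\nu^{p+rhe}\le C\Lambda J^2-2\alpha s\le-\alpha s .
$$
The measure $\nu^{p+rhe}$ is a mixture of the $2d$ distributions. Hence one of them, $\nu$, satisfies $\int L_r\,d\nu\le-\alpha s$ for all $r$ in a set $\mathcal R$ of size at least $n/(2q)$.

*Step 4: removal of outliers.* Write $L_r(t)=\langle\ell_r,y(t)\rangle$, where $y(t)\in\mathbb R^{2d}$ has entries $\varphi(x_j-t_j)$ and $JQ(x_j-t_j)$. Then $\|\ell_r\|_2\le2$ and $\|y\|_2\le C\sqrt q$. Put $\zeta=J^2/q^2$ and $A=\zeta^2I+\sum_{r\in\mathcal R}\ell_r\ell_r^{\mathrm T}$.

While some $r\in\mathcal R$ has $\ell_r^{\mathrm T}A^{-1}\ell_r>1/(2q)$, delete it and recompute $A$. Each deletion multiplies $\det A$ by less than $1-1/(2q)$. There are therefore at most $4q^2\ln(1+4n/\zeta^2)<n/(2q)$ deletions, and $\mathcal R$ remains nonempty.

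Let $S$ be the sum and $S_0$ the maximum of $|L_r(\bar\vartheta)|$ over the remaining indices. The Cauchy–Schwarz inequality in the metric $A$ gives $S_0^2\le(\zeta^2\|y\|_2^2+S_0S)/(2q)$, where $y=y(\bar\vartheta)$. Hence $S_0\le\zeta\|y\|_2+S/(2q)$. The negative terms among the $L_r(\bar\vartheta)$ have total size at most $|\mathcal R|\mathcal E(\bar\vartheta)+qS_0$. Therefore
$$
\sum_{r\in\mathcal R}L_r(\bar\vartheta)\ge S-2|\mathcal R|\mathcal E(\bar\vartheta)-2qS_0\ge-3|\mathcal R|\mathcal E(\bar\vartheta).
$$
Put $\Psi=|\mathcal R|^{-1}\sum_{r\in\mathcal R}L_r+3\mathcal E$. Since $\nu\le2q\bar\nu$, inequality (10) gives $3\int\mathcal E\,d\nu\le Cq^2\Lambda J^{1+\alpha}\le\alpha s/2$. This proves (9).

*Step 5: reweighting.* Multiply $\nu$ by $1+\Psi/(2Cq)$, with $C$ from (9), and normalize. If $\bar\vartheta$ lies in the support of $\nu$, its probability grows by a factor of at least $1+\alpha s/(4Cq)$. This can happen at most $T=\lceil8Cq^2\ln|\Gamma|/(\alpha s)\rceil$ times.

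After $2dT+1$ repetitions of Steps 2–5, some distribution has been updated more than $T$ times. Its support does not contain $\bar\vartheta$, which gives the required inequality for $\vartheta_i$. ∎

**Proof of Theorem 1.** Each application of Lemma 3, with Lemma 2 as its procedure, shortens by a quarter an interval of length at least $r_*$. A stage therefore ends after $O(q\ln(1/r_*))$ applications and uses Lemma 1 at most $T'=(2q\ln3\kappa)^{C}$ times. Give each use failure probability $\beta/T'$.

By (5), $\gamma\ge(2q)^{-C}\kappa^{1-2/\rho}$ and $L/\gamma\le(2q)^C\kappa^2$. Apply Lemma 1 with $\lambda/4$ in place of $\lambda$, compute $\Phi$ as described above, and absorb the powers of $\ln\kappa$ into $\kappa^{\lambda/2}$. Only differences of values are used, so a common additive constant is irrelevant. Undoing the normalization multiplies values by $\mu\ell^2$. This proves assertion (1).

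For assertion (2), let $\xi_n=F(x_n,w_n)-f(x_n)$, and let $\bar e$ be the average of the two errors $b^\pm-f(x^\pm)$. Formula (1) gives
$$
\widehat d-f(x^+)+f(x^-)=\frac2m\sum_n\Delta_n(\xi_n+v_n-\bar e).
$$
By (A.3), the summands are martingale differences with $L^2$ norm at most $4\sigma$. The mean-square error is thus at most $64\sigma^2/m$. We pad each stage to its full budget, so that all comparisons occur at deterministic times.

Run $\lceil\log_2(R/\varepsilon)\rceil$ stages and output the center of the last cube. The $j$th stage from the end starts with side $\ell_j\ge2^j\varepsilon$. For this stage use assertion (1) with $\lambda/4$ and $\beta_j=\beta/(4j^2)$. Denote its budget by $H_j$ and its permitted error by $\eta_j$.

With $m=\lceil64\sigma^2H_j/(\beta_j\eta_j^2)\rceil$, all comparisons of the stage are accurate except with probability $\beta_j$. The total failure probability is at most $2\sum\beta_j\le\beta$. The number of measurements is at most
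$$
\sum_j\left(3H_j+\frac{64H_j^4}{\beta_j16^j}\,\kappa^{4/\rho-2}\frac{\sigma^2}{\mu^2\varepsilon^4}\right).
$$
Since $H_j$ and $1/\beta_j$ grow polynomially in $j$, increasing $C$ gives the stated bound. ∎

**Proof of Theorem 2.** We use the functions (3). Constants may depend on $\rho,\delta,m,J$, but not on $K$. Solving (2) gives
$$
a_j=K^{-u_j},\qquad u_j=\frac{1-2\delta}{\rho}\bigl(1-(b/2)^j\bigr).
$$
In particular, $h_j\le a_j\le1$ and $h_j^{-\rho}\le K$. Since $t\mapsto t^b$ is subadditive, $0\le D_j\le4ma_j^b$.

*Smoothness.* Up to constants, the second derivatives of $f_\theta$ are bounded almost everywhere by sums of the quantities
$$
h_j^{-\rho}\le K,\qquad a_j^bh_{j+1}^{-2}=K,\qquad h_j^{1-\rho}h_{j+1}^{-1}=\bigl(h_j^{-\rho}\cdot h_j^bh_{j+1}^{-2}\bigr)^{1/2}\le K .
$$
Thus (A.2) holds with constant $C_0K$.

*Lyapunov condition.* Write $\mathcal Lg=\langle\nabla g(x),\varphi(x-\theta)\rangle$. Since $\mathcal L\chi_{j+1}\le0$ and $D_j\ge0$,
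$$
\mathcal L\bigl(\psi_{a_j}-\chi_{j+1}D_j\bigr)\ge(1-\chi_{j+1})\,\mathcal L\psi_{a_j}(x^j)+\chi_{j+1}\,\mathcal L\psi_{h_j}(x^j-\theta^j).
$$
A coordinate contributes negatively to $\mathcal L\psi_{a_j}(x^j)$ only if $x^j_i$ lies between $0$ and $\theta^j_i$, and then it contributes at least $-1$. Direct differentiation also gives
$$
\mathcal L\psi_{h_j}(x^j-\theta^j)\ge\frac b2\sum_i\min\bigl\{1,\ |x^j_i-\theta^j_i|^\rho/h_j^\rho\bigr\}.
$$
Consider $f_\theta$ without the last sum in $f_0$. If $\|x^j-\theta^j\|_\infty\le h_j$ for all $j$, then all $\chi_j=1$, and this part contributes at least $\frac b2\|x-\theta\|_\rho^\rho$ to $\mathcal Lf_\theta$. Otherwise let $j$ be the largest index for which that inequality fails. Then $\chi_{j'}=1$ for $j'>j$, and the contribution is at least
$$
A^j\,\frac b2-m\sum_{j'<j}A^{j'}\ge\frac b4 .
$$
Each term of the last sum in $f_0$ contributes a nonnegative amount, which is at least $\frac23|x^j_i-\theta^j_i|^\rho$ when $|x^j_i|\ge2$. The coordinates with $|x^j_i|<2$ add at most $9q_0$ to $\|x-\theta\|_\rho^\rho$, where $q_0=m(J+1)$. Hence (A.1) holds with constant $\mu_0=b/(36q_0)$. For $q>q_0$, add $x_i^2/2$ to $f_0$ and $f_\theta$ for each extra coordinate.

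*Indistinguishability.* Choose $\delta$ and $J$ so that $2bu_J\ge4/\rho-2-\lambda$. Then choose $m$ with $m\delta\ge p+2$. For fixed $x$ and $1\le j\le J$,
$$
\mathrm P_\theta\{\chi_j(x)\ne0\}\le(2K^{-\delta})^m . \tag{11}
$$
Consequently, for every $x$,
$$
\mathrm E_\theta\bigl(f_\theta(x)-f_0(x)\bigr)^2\le C\bigl(K^{-m\delta}+a_J^{2b}\bigr)\le CK^{-(4/\rho-2-\lambda)}. \tag{12}
$$
Put $K=\mu_0\kappa/C_0$ and $\ell=10\varepsilon$. Replace each function $g$ by $(\mu/\mu_0)\ell^2g(x/\ell)$. The functions $f_\theta$ now satisfy (A.1) and (A.2) with the prescribed $\mu$, $M$, and $R$.

The first coordinate of the minimizer is uniform on $[-10\varepsilon,10\varepsilon]$. When the algorithm is run on $f_0$, its output is independent of $\theta$, so it is within $\varepsilon$ of the minimizer of $f_\theta$ with probability at most $1/10$.

For Gaussian noise, let $P_0$ and $P_\theta$ be the laws of the complete runs on $f_0$ and $f_\theta$. The chain rule for the Kullback–Leibler divergence and (12) give
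$$
\mathrm E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le CN\frac{\mu^2\varepsilon^4}{\sigma^2}\,\kappa^{-(4/\rho-2-\lambda)} .
$$
By the Pinsker and Jensen inequalities, the left side is at least $2(2/3-1/10)^2$. This proves assertion (1).

For assertion (2), report $f_\theta$ with the term $A^JD_J$ omitted from (3). For large $\kappa$ the error is at most $C\mu\varepsilon^2K^{-bu_J}\le\mu\varepsilon^2\kappa^{1-2/\rho+\lambda}$. The reported value equals $f_0$ unless $\chi_j\ne0$ for some $1\le j\le J$. By (11), the run differs from the run on $f_0$ with probability at most $NJ(2K^{-\delta})^m$. This probability must be at least $2/3-1/10$, so $N\ge\kappa^p$ for $\kappa\ge\kappa_0$. ∎
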